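# Input Heterogeneity Favors Sharing the Input Factor in Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated low-rank adaptation (LoRA) can share the input factor $A$ or the output factor $B$. A recent rule decides from unlabeled data, and shares $B$ when the clients' input covariances disagree. We ask in which direction such disagreement should move the decision. Under the least-squares surrogate that motivates the rule, and for tasks with no preferred input direction, it should move the decision toward $A$. For every prior that also treats the two sides alike, sharing $A$ at rank $O(r/\varepsilon)$ has at most $1+\varepsilon$ times the expected residual of sharing $B$ at rank $r$. This holds for all dimensions, covariances and numbers $N$ of clients, whereas any comparison in the opposite direction needs rank $Nr$. When the covariances have large effective rank, we determine both residuals. The residual of sharing $B$ depends only on the traces of the covariances. The residual of sharing $A$ obeys a data-processing inequality, so making the clients more alike cannot reduce it. We also solve a model whose targets are aligned with the local covariances, and find the exact boundary between the two strategies.

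## 1. Introduction

LoRA [2] writes the update of a frozen layer as a product $BA$ of two thin matrices. In personalized federated fine-tuning, one factor is common to all clients and the other stays local. Xu et al. [1] showed that the two choices, Share-A/Local-B and Share-B/Local-A, leave different projection residuals $\mathcal E_A$ and $\mathcal E_B$.

These residuals depend on target updates that are unknown before training. The selection rule of [1] therefore looks only at inputs. Its score, called RSS, measures how well one principal subspace serves all clients. If that subspace serves them poorly, the rule keeps $A$ local. The authors present RSS as a proxy and do not derive it from the residuals. *Does disagreement between input distributions make a shared $A$ worse, relative to a shared $B$?*

We show that the effect has the opposite sign, unless the targets themselves are tied to the local covariances. A shared $A$ needs to suit a client only on the directions which that client's inputs occupy. Different input distributions thus give the clients room to avoid one another. Our results are as follows.

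- **A one-sided comparison.** For every prior that favors no direction and neither side, Share-A matches Share-B up to a constant factor with rank $O(r)$, whatever the covariances (Theorem 1). Share-B can need rank $Nr$ to match Share-A (Proposition 1).
- **The two residuals.** At large effective rank, $\mathcal E_B$ is insensitive to the shapes of the covariances (Theorem 2). The residual $\mathcal E_A$ concentrates around an explicit quantity that can only fall as the clients become more different (Theorem 3).
- **A near-optimal label-free rule.** We obtain an asymptotically Bayes-optimal rule, which responds to heterogeneity in the direction opposite to RSS. For equicorrelated tasks, the RSS deficit gives a lower bound on the improvement of Share-A (Theorem 4).
- **The role of alignment.** In a two-client model with covariance-aligned targets, Share-B wins only below an explicit level of skew (Theorem 5).

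## 2. Related Work

### 2.1 Factor Sharing and Factor Asymmetry

FFA-LoRA freezes a common $A$ [3], FedSA-LoRA trains and shares it [4], and FedAS-LoRA selects the side by RSS [1]. Recent work also studies shared row spaces [6] and input-aware subspace alignment [7].

The closest theoretical result is due to Zhu et al. [5]. For one least-squares task, they show that freezing a random $A$ is asymptotically no worse than freezing a random $B$. In our comparison both shared factors are optimized, and there are arbitrarily many clients with different targets and covariances. We know of no earlier comparison theorem in this setting.

### 2.2 Heterogeneous Covariances and Random Projections

Analyses of shared linear representations usually restrict covariance heterogeneity by assumption [8]. That tasks on different input subspaces can occupy one weight matrix is the idea behind parameter superposition [9]. Covariance-weighted model merging [10] gives the trial solution that we use in Theorem 4(a).

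Our proofs use the range-finder estimate of Halko, Martinsson and Tropp [11], the block decomposition of Cohen et al. [12], and the operator Schwarz inequality of Lieb and Ruskai [13]. The divergence and harmonic means in Section 5 belong to the theory of maximal quantum $f$-divergences [14].

## 3. Preliminaries and Motivation

### 3.1 The Surrogate and Label-Free Selection

We consider a $d\times d$ layer, such as a query or value projection in [1]. Client $i\in\{1,\dots,N\}$ has a target $\Delta_i$ and an input covariance $\Sigma_i\succ0$. The residuals at rank $r\ge1$ are
$$
\mathcal E_A(r)=\min_{A,\{B_i\}}\frac1N\sum_i\|(\Delta_i-B_iA)\Sigma_i^{1/2}\|_F^2,\qquad
\mathcal E_B(r)=\min_{B,\{A_i\}}\frac1N\sum_i\|(\Delta_i-BA_i)\Sigma_i^{1/2}\|_F^2 .
$$
For $M\succeq0$, let $\operatorname{tail}_r(M)$ be the sum of all eigenvalues except the $r$ largest. Write $\Sigma/A=\Sigma-\Sigma A^\top(A\Sigma A^\top)^\dagger A\Sigma$. Theorem 1 of [1] gives
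$$
\mathcal E_A(r)=\min_A\frac1N\sum_i\operatorname{tr}\big(\Delta_i(\Sigma_i/A)\Delta_i^\top\big),\qquad
\mathcal E_B(r)=\operatorname{tail}_r\Big(\frac1N\sum_i\Delta_i\Sigma_i\Delta_i^\top\Big).\tag{1}
$$
For a positive integer $k$, we call $M\succeq0$ **$k$-flat** if $k\|M\|\le\operatorname{tr}M$, that is, if its effective rank is at least $k$. The letter $c$ denotes positive absolute constants.

A *label-free rule* chooses a side as a function of $(\Sigma_i)_i$. No such rule is right for all targets. Rank-$r$ targets with a common row space have $\mathcal E_A=0$, and those with a common column space have $\mathcal E_B=0$. We therefore average over the orientation of the task:
$$
\Delta_i=C_iO,\qquad O\text{ Haar distributed on the orthogonal group.}\tag{2}
$$
The matrices $C_i$ are arbitrary. All clients use the same $O$, so the relations among their targets are preserved.

A prior on $(\Delta_i)_i$ with finite second moments is **neutral** if it is invariant under both of the following operations:

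1. multiplying all targets on the right by one orthogonal matrix;
2. transposing all targets.

Neutrality allows any ranks, any singular values and dependent clients.

We study the population form of RSS with equal client sizes, computed from the layer's own inputs. Let $\bar\Sigma=\frac1N\sum_i\Sigma_i$. Let $P_i$ and $P_g$ project onto top-$q$ eigenspaces of $\Sigma_i$ and $\bar\Sigma$. The RSS deficit is
$$
\delta(q)=1-\frac1N\sum_i\frac{\operatorname{tr}(P_g\Sigma_i)}{\operatorname{tr}(P_i\Sigma_i)} .
$$
The rule of [1] shares $B$ when $\delta(r)$ exceeds a threshold calibrated to sampling noise.

### 3.2 Observation: Separated Inputs Need No Separate Encoders

Consider the limit in which the clients' inputs lie in mutually orthogonal subspaces, with projections $\Pi_i$. Given rank-$r$ targets $\Delta_i=B_iA_i$, put $A=\sum_iA_i\Pi_i$. Then $B_iAx=\Delta_ix$ for every input $x$ of client $i$. Thus $\mathcal E_A(r)=0$, although the clients have no input direction in common. A shared $B$ must still cover all their output spaces.

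### 3.3 A One-Sided Comparison Between the Factors

The first theorem makes no assumption on the covariances.

**Theorem 1.** *For every neutral prior, all $\Sigma_1,\dots,\Sigma_N\succ0$ and all integers $k>r$,*
$$
\rho(k,r)\,\mathbb E\,\mathcal E_A(k+1)\le\mathbb E\,\mathcal E_B(r),\qquad
\rho(k,r)=\max\Big\{1-\frac{6r}k,\ e^{-10k/(k-r)}\Big\}.
$$

Rank $12r+1$ thus gives a factor of two, and rank $O(r/\varepsilon)$ gives $1+\varepsilon$. Rank $r+2$ already gives a factor that depends only on $r$. The reverse comparison behaves differently.

**Proposition 1.** *One always has $\mathcal E_B(Nr)\le\mathcal E_A(r)$. For all $N\ge2$, $r\ge1$ and $\eta>0$, there are a neutral prior and covariances with*
$$
\mathbb E\,\mathcal E_A(r)<\eta\,\mathbb E\,\mathcal E_B(Nr-1)\qquad\text{and}\qquad\delta(r)>1-\tfrac1N-\eta .
$$

On these instances RSS selects $B$ and loses by an arbitrarily large factor.

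To compare equal ranks, define
$$
\mathcal H_A=\operatorname{tail}_r\Big(\frac1{Nd}\sum_i\operatorname{tr}(\Sigma_i)\,C_i^\top C_i\Big),\qquad
\mathcal H_B=\operatorname{tail}_r\Big(\frac1{Nd}\sum_i\operatorname{tr}(\Sigma_i)\,C_iC_i^\top\Big).
$$
These are the residuals for isotropic covariances with the same traces.

**Theorem 2.** *In model (2), $\mathbb E\,\mathcal E_A(r)\le\mathcal H_A$. If every $\Sigma_i$ is $k$-flat, then*
$$
\mathbb E\,|\mathcal E_B(r)-\mathcal H_B|\le c\sqrt{r/k}\;\mathcal H_B .
$$
*For such covariances, every neutral prior satisfies $(1-c\sqrt{r/k})\,\mathbb E\,\mathcal E_A(r)\le\mathbb E\,\mathcal E_B(r)$.*

The error is relative and does not depend on $N$. At large effective rank, any substantial effect of the covariance shapes must therefore act through $\mathcal E_A$.

## 4. Method

### 4.1 A Deterministic Formula for the Share-A Residual

For later use, we allow targets $\Delta_i=C_iOJ_i$ with fixed $d\times d$ matrices $J_i$. Model (2) is the case $J_i=I$. For $\mathbf B=(B_i)_i$ with $B_i\in\mathbb R^{d\times r}$, set
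$$
S_0=\frac1N\sum_iC_i^\top C_i\otimes J_i\Sigma_iJ_i^\top,\quad
Y_{\mathbf B}=\frac1N\sum_iB_i^\top C_i\otimes\Sigma_iJ_i^\top,\quad
K_{\mathbf B}=\frac1N\sum_iB_i^\top B_i\otimes\Sigma_i ,
$$
and
$$
S_{\mathbf B}=S_0-Y_{\mathbf B}^\top K_{\mathbf B}^\dagger Y_{\mathbf B},\qquad
\mathcal F(\Sigma_1,\dots,\Sigma_N)=\inf_{\mathbf B}\frac1d\operatorname{tr}S_{\mathbf B}.\tag{3}
$$
The expected loss without adaptation is $\mathcal E_0=\operatorname{tr}(S_0)/d$.

A *channel* is a map $\Phi(X)=\sum_aZ_aXZ_a^\top$ with $\sum_aZ_a^\top Z_a=I$. Applying one channel to all covariances preserves their traces and makes the clients no easier to distinguish. For example, when the traces are equal, replacing a fixed fraction of each client's data by pooled data acts as a channel.

**Theorem 3.** *Let $d\ge3$ and $r\le d$.*

*(a) One has $\mathbb E\,\mathcal E_A(r)\le\mathcal F$. If $\operatorname{rank}C_i\le s$ and $J_i\Sigma_iJ_i^\top$ is $k$-flat for all $i$, then*
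$$
\mathbb E\,|\mathcal E_A(r)-\mathcal F|\le c\sqrt{\frac{Nrs\log d}{k}}\;\mathcal E_0 .
$$

*(b) Let $J_i=I$. For every channel $\Phi$ with all $\Phi(\Sigma_i)\succ0$,*
$$
\mathcal F(\Sigma_1,\dots,\Sigma_N)\le\mathcal F\big(\Phi(\Sigma_1),\dots,\Phi(\Sigma_N)\big)\le\mathcal H_A .
$$
*If the $\Sigma_i$ are multiples of one matrix, then $\mathcal F=\mathcal H_A$.*

Among all covariances with given traces, proportional ones therefore maximize $\mathcal F$. They also have RSS deficit zero.

### 4.2 Sharing-Side Selection

Let $(C_i)_i$ in (2) be random, independent of $O$, with finite second moments and ranks at most $s$. The prior need not be neutral. Consider the rule
$$
\text{share }A\quad\text{if and only if}\quad\mathbb E\,\mathcal F\le\mathbb E\,\mathcal H_B .\tag{4}
$$

**Corollary 1.** *For $k$-flat covariances, the expected residual of (4) exceeds that of the best label-free rule by at most $c\sqrt{Nrs\log d/k}\;\mathbb E\,\mathcal E_0$. If (4) shares $A$ at $(\Phi(\Sigma_i))_i$, it also shares $A$ at $(\Sigma_i)_i$. Under a neutral prior it always shares $A$.*

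*Proof.* Since $\mathcal H_B\le\mathcal E_0$, Theorems 2 and 3(a) bound the errors of both sides of (4) by the stated amount. Channels leave $\mathcal H_B$ unchanged, so Theorem 3(b) gives the second claim. Under neutrality, $\mathbb E\mathcal F\le\mathbb E\mathcal H_A=\mathbb E\mathcal H_B$. ∎

## 5. Solvable Instances

### 5.1 Setup

Let $N\ge2$, $d\ge\max\{3,Nr\}$ and $C_i=U_iV_i^\top$, where $U_i,V_i\in\mathbb R^{d\times r}$ have orthonormal columns. Assume that
$$
V_i^\top V_j=\alpha I,\qquad U_i^\top U_j=\beta I\qquad(i\ne j),
$$
with $\alpha,\beta\in[0,1]$. These numbers measure task similarity on the input and output sides. If all $\operatorname{tr}\Sigma_i=d$, then
$$
\mathcal H_A=r(1-\alpha)(1-1/N),\qquad\mathcal H_B=r(1-\beta)(1-1/N).
$$
When $\alpha=\beta$, a common left rotation makes $U_i=V_i$. An independent Haar rotation on the left then gives a neutral prior. Neither rotation changes the residuals.

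### 5.2 Main Results

Define
$$
\mathcal D=\frac1{Nd}\sum_i\operatorname{tr}\big[(\Sigma_i-\bar\Sigma)\bar\Sigma^{-1}(\Sigma_i-\bar\Sigma)\big].
$$

**Theorem 4.** *Let $J_i=I$ and $\operatorname{tr}\Sigma_i=d$ for all $i$.*

*(a) For any $1\le q\le d$, put $\omega=\min_i\operatorname{tr}(P_i\Sigma_i)/d$ and $\omega_g=\operatorname{tr}(P_g\bar\Sigma)/d$. Then*
$$
\mathbb E\,\mathcal E_A(r)\le\Big(1-\frac{\mathcal D}{N-1}\Big)\mathcal H_A,\qquad
\mathcal D\ge\frac{\omega^2}{\omega_g}\,\delta(q)^2 .
$$

*(b) For $N=2$, put $H_t=(t\Sigma_1^{-1}+(1-t)\Sigma_2^{-1})^{-1}$. Then*
$$
\mathcal F=\frac r{2d}\min_{0\le t\le1}\Big(1-2\alpha\sqrt{t(1-t)}\Big)\operatorname{tr}H_t .
$$

When $\alpha<1$, a positive RSS deficit thus certifies that Share-A does better than it does with isotropic inputs. For two clients, $\mathcal F$ depends on the covariances only through the traces of their weighted harmonic means.

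### 5.3 In-Depth Analyses

#### Effect of Alignment

Targets may concentrate on each client's high-variance directions, which model (2) excludes. To study this, let $N=2$, let $d$ be even, and take
$$
\Sigma_1=\operatorname{diag}(e^uI_{d/2},e^{-u}I_{d/2}),\qquad\Sigma_2=\Sigma_1^{-1},\qquad\Delta_i=C_iO\,\Sigma_i^\gamma .
$$
Here $u>0$ is the skew and $\gamma\ge0$ is the strength of alignment.

**Theorem 5.** *As $d\to\infty$ with the other parameters fixed,*
$$
\mathcal E_A(r)\to\frac r2\cdot\frac{\cosh(2\gamma u)-\alpha}{\cosh u},\qquad
\mathcal E_B(r)\to\frac r2(1-\beta)\cosh\big((1+2\gamma)u\big)
$$
*in $L^1$. If $\alpha=\beta<1$, Share-A has the smaller limit exactly when*
$$
\frac{\sinh(\gamma u)}{\sinh((1+\gamma)u)}<\sqrt{\frac{1-\alpha}{1+\alpha}} .\tag{5}
$$
*For $\gamma>0$, the left side decreases from $\gamma/(1+\gamma)$ to $0$ as $u$ grows.*

Even with alignment, increasing a positive skew can switch the better side only from $B$ to $A$. Table 1 evaluates (5).

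| Condition number $e^{2u}$ | $\to1$ | 4 | 16 | 100 |
|---|---|---|---|---|
| $\gamma=0$ | 1 | 1 | 1 | 1 |
| $\gamma=1/2$ | 0.800 | 0.849 | 0.930 | 0.984 |
| $\gamma=1$ | 0.600 | 0.724 | 0.895 | 0.981 |

*Table 1. Share-B wins when the task similarity $\alpha=\beta$ exceeds the listed value.*

In this model Share-B wins for similar tasks, aligned targets and mild skew. The clients in [1] solve a common task, and all deficits reported there are below $4\times10^{-3}$. Its experiments may therefore lie in this regime, though we have not tested this.

#### Effect of the Rank Budget

Some slack in Theorems 1 and 2 is necessary. Take $d=N=2$, $r=1$, independent Haar orthogonal targets, and $\Sigma_{1,2}=\operatorname{diag}(1\pm\varepsilon,1\mp\varepsilon)$. This prior is neutral.

If the unit vector $z$ spans $\ker A$, then $\Sigma_i/A=zz^\top/(z^\top\Sigma_i^{-1}z)$. Minimizing over $z$ in (1) gives $\mathcal E_A=1-\varepsilon^2$. Also $\mathcal E_B=1-\varepsilon|\sin\theta|$ for a uniform angle $\theta$, so $\mathbb E\mathcal E_B=1-2\varepsilon/\pi$. Hence Share-B is better when $0<\varepsilon<2/\pi$.

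## 6. Conclusion

For randomly oriented tasks at large effective rank, input heterogeneity can only lower the cost of sharing $A$, and it leaves the cost of sharing $B$ essentially unchanged. Under a neutral prior, Share-A with modest extra rank is competitive for all covariances. These results concern the optimal values of the surrogate, and do not describe the dynamics of federated training. It remains open whether Theorem 1 holds at equal ranks with an absolute constant.

## Appendix A. Three Lemmas

Let $\xi,\xi'$ be independent variables with law $\chi_k^2/k$. Let $g$ be a standard Gaussian vector independent of everything else.

**Lemma 1.** *Let $M=\sum_iL_iOS_iO^\top L_i^\top$, where the $L_i$ are fixed and the $S_i$ are $k$-flat. Put $\bar M=\mathbb EM$. For every vector $x$ and every nonnegative convex $\varphi$,*
$$
\mathbb E\,\varphi(x^\top Mx)\le\mathbb E\,\varphi(\xi\,x^\top\bar Mx).\tag{6}
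$$
*If $\bar M$ is also $k$-flat and has trace $m$, then*
$$
\mathbb E\,\varphi(g^\top Mg)\le\mathbb E\,\varphi(m\,\xi\xi').\tag{7}
$$

*Proof.* If $S\ne0$ is $k$-flat, the eigenvalues of $kS/\operatorname{tr}S$ lie in $[0,1]$ and sum to $k$. This matrix is therefore a convex combination of rank-$k$ projections.

We may assume $x^\top\bar Mx>0$. Then $x^\top Mx/x^\top\bar Mx$ is a convex combination, with deterministic weights, of variables $\frac dk\|Pv\|^2$. Here $P$ is a rank-$k$ projection and $v=O^\top L_i^\top x/\|L_i^\top x\|$ is uniform on the sphere. These variables are dependent but have the same law, so Jensen's inequality reduces (6) to a single one. Since
$$
\tfrac dk\|Pv\|^2=\mathbb E\big[\|Pg\|^2/k\ \big|\ g/\|g\|=v\big],
$$
a second application of Jensen's inequality proves (6).

For (7), apply (6) conditionally on $g$. Then use that $g^\top\bar Mg/m$ is a convex combination of variables with law $\chi_k^2/k$. ∎

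**Lemma 2.** *Under the hypotheses of (7), if $k>r$ then $\mathbb E\operatorname{tail}_r(M)\ge\rho(k,r)\,m$.*

*Proof.* Assume $m>0$.

*First bound.* Given $M$, the variable $g^\top Mg$ is at least $\|M\|$ times a squared standard Gaussian. Taking $\varphi(y)=y^k$ on $[0,\infty)$ in (7) gives
$$
(2k-1)!!\;\mathbb E\|M\|^k\le m^k(\mathbb E\xi^k)^2 .
$$
By the AM–GM inequality, $\mathbb E\xi^k=\prod_{j=0}^{k-1}(1+2j/k)\le2^k$. Also $(2k-1)!!\ge(2k/e)^k$. Hence $\mathbb E\|M\|\le2em/k\le6m/k$. As $\operatorname{tail}_r(M)\ge\operatorname{tr}M-r\|M\|$, we obtain the bound $(1-6r/k)m$.

*Second bound.* Let $v\ge1$, $z=vk/m$ and $q=k-\frac12$. Taking $\varphi(y)=e^{-zy/2}$ in (7) gives
$$
\mathbb E\det(I+zM)^{-1/2}\le\mathbb E(1+v\xi)^{-k/2}\le\mathbb E(v\xi)^{-q/2}.
$$
The Chernoff bound $\Pr(\xi\le y)\le(ey)^{k/2}$ implies
$$
\mathbb E(e\xi)^{-q/2}\le1+\int_1^\infty y^{-k/q}\,dy=2k .
$$
By Jensen's inequality,
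$$
\mathbb E\log\det(I+zM)\ge q\log v-q-2\log(2k)\ge q\log v-3k .
$$
In the other direction, use concavity for the top $r$ eigenvalues and $\log(1+y)\le y$ for the rest:
$$
\mathbb E\log\det(I+zM)\le r\log(1+vk/r)+z\,\mathbb E\operatorname{tail}_r(M)\le r\log v+k+z\,\mathbb E\operatorname{tail}_r(M).
$$
Since $q-r\ge(k-r)/2$, it follows that
$$
z\,\mathbb E\operatorname{tail}_r(M)\ge\tfrac{k-r}2\log v-4k .
$$
The choice $\log v=10k/(k-r)$ yields $\mathbb E\operatorname{tail}_r(M)\ge k/z=m/v$. ∎

For a $d\times d$ matrix $S\succeq0$ of rank greater than $k$, choose $\mu>0$ with $\sum_a\min\{\lambda_a(S),\mu\}=k\mu$. Such a $\mu$ exists by continuity. Let $S^\flat$ be $S$ with its eigenvalues clipped at $\mu$. Then $S^\flat\preceq S$, and $S^\flat$ is $k$-flat.

**Lemma 3.** *Let $A\in\mathbb R^{(k+1)\times d}$ have a uniformly random row space of dimension $k+1$. Then*
$$
\operatorname{tail}_{k+1}(S)\le\frac{d-k-1}{d}\operatorname{tr}S^\flat,\qquad
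\mathbb E\operatorname{tr}(S/A)\le\operatorname{tr}S^\flat .
$$

*Proof.* Let $j$ eigenvalues exceed $\mu$. Since $\operatorname{rank}S>k$, we have $j<k$ and $\operatorname{tail}_j(S)=(k-j)\mu$. Thus $\operatorname{tail}_{k+1}(S)$ is the sum of the $d-k-1$ smallest eigenvalues of $S^\flat$. This gives the first inequality.

For the second we follow [11]. As $S/A$ depends only on the row space of $A$, we may take $A$ standard Gaussian. In an ordered eigenbasis of $S$, write $A=[A_1\ A_2]$, where $A_1$ has $j$ columns. In the identity
$$
\operatorname{tr}(S/A)=\min_B\|(I-BA)S^{1/2}\|_F^2,
$$
choose $B$ with first $j$ rows $A_1^\dagger$ and all other rows zero. The inverse Wishart mean gives $\mathbb E\|A_1^\dagger\|_F^2=j/(k-j)$. Therefore
$$
\mathbb E\operatorname{tr}(S/A)\le\Big(1+\frac j{k-j}\Big)\operatorname{tail}_j(S)=k\mu .\qquad∎
$$

## Appendix B. Proof of Theorem 1

If $k+1\ge d$, then $\mathcal E_A(k+1)=0$. Assume $k+1<d$, fix $(C_i)_i$, and set
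$$
R=\frac1{Nd}\sum_i\operatorname{tr}(\Sigma_i^\flat)\,C_i^\top C_i .
$$

**Share-A on the targets $C_iO$.** Let the rows of $W$ be top $k+1$ orthonormal eigenvectors of $R$. Put $Q=I-W^\top W$ and $A=WO$.

The matrix $X_i=O(\Sigma_i/A)O^\top$ satisfies $WX_i=0$. If $T$ is orthogonal and $WT=W$, then replacing $O$ by $TO$ fixes $A$ and conjugates $X_i$ by $T$. Hence
$$
\mathbb EX_i=\frac{\mathbb E\operatorname{tr}(\Sigma_i/A)}{d-k-1}\,Q .
$$
By (1) and Lemma 3,
$$
\mathbb E\,\mathcal E_A(k+1)\le\frac1N\sum_i\operatorname{tr}\big(C_i\,\mathbb E[X_i]\,C_i^\top\big)\le\frac d{d-k-1}\operatorname{tail}_{k+1}(R).
$$
If $\operatorname{rank}R\le k$, this is zero and the comparison is trivial. Otherwise Lemma 3 bounds it by $\operatorname{tr}R^\flat$.

**Share-B on the targets $C_i^\top O$.** Choose a symmetric contraction $L$ with $LRL=R^\flat$, and put
$$
M=\frac1N\sum_iLC_i^\top O\,\Sigma_i^\flat\,O^\top C_iL .
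$$
Neither replacing $\Sigma_i$ by $\Sigma_i^\flat$ nor conjugating by a contraction increases any eigenvalue. So (1) gives $\mathcal E_B(r)\ge\operatorname{tail}_r(M)$. The mean $\mathbb EM=R^\flat$ is $k$-flat, and Lemma 2 gives
$$
\mathbb E\,\mathcal E_B(r)\ge\rho(k,r)\operatorname{tr}R^\flat .
$$

Finally, draw $(C_i)_i$ from the neutral prior, independently of $O$. Both $(C_iO)_i$ and $(C_i^\top O)_i$ have the law of that prior. Averaging the two bounds proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Let the rows of $W$ be top $r$ orthonormal eigenvectors of the matrix defining $\mathcal H_A$. The choice $A=WO$, $B_i=C_iW^\top$ has expected loss $\mathcal H_A$. This proves the first claim.

Put $M=\frac1N\sum_iC_iO\Sigma_iO^\top C_i^\top$, $F=M-\bar M$ and $h=\operatorname{tail}_r(\bar M)=\mathcal H_B$. Concavity of $\operatorname{tail}_r$ gives $\mathbb E\mathcal E_B\le h$, and hence
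$$
\mathbb E|\mathcal E_B-h|\le2\,\mathbb E(h-\mathcal E_B)_+ .
$$
We may assume $h>0$ and $r\le k$. Restrict to the range of $\bar M$, which almost surely contains that of $M$. Work in an eigenbasis of $\bar M$, with eigenvalues $\lambda_a>0$. As in [12], split the coordinates into blocks. Block 1 holds the top $r$ eigenvalues, which form the diagonal matrix $\Lambda$, and block 2 holds the rest.

**A uniform bound.** Let $Q=I-P$ for a rank-$r$ projection $P$, and let $m=\operatorname{tr}(Q\bar M)\ge h$. We have $\operatorname{tr}(\Lambda Q_{11})\le m$, $Q_{12}Q_{21}\preceq Q_{11}$ and $\|P_{22}\|_F\le\sqrt r$. Therefore
$$
|\operatorname{tr}(QF)|\le m\|\Lambda^{-1/2}F_{11}\Lambda^{-1/2}\|+2\sqrt m\,\|\Lambda^{-1/2}F_{12}\|_F+|\operatorname{tr}F_{22}|+\sqrt r\,\|F_{22}\|_F\le m\zeta,
$$
where
$$
\zeta=\|\Lambda^{-1/2}F_{11}\Lambda^{-1/2}\|+\frac{2\|\Lambda^{-1/2}F_{12}\|_F}{\sqrt h}+\frac{|\operatorname{tr}F_{22}|+\sqrt r\,\|F_{22}\|_F}{h}.
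$$
Minimizing $\operatorname{tr}(QM)$ over $Q$ gives $(h-\mathcal E_B)_+\le h\zeta$.

**The last two terms of $\zeta$.** By (6), the variable $x^\top Fx$ has standard deviation at most $\sqrt{2/k}\;x^\top\bar Mx$. Polarization with $x=e_a/\sqrt{\lambda_a}\pm e_b/\sqrt{\lambda_b}$ gives $\mathbb EF_{ab}^2\le2\lambda_a\lambda_b/k$. Consequently
$$
\mathbb E\|\Lambda^{-1/2}F_{12}\|_F\le\sqrt{2rh/k},\qquad
\mathbb E|\operatorname{tr}F_{22}|\le h\sqrt{2/k},\qquad
\mathbb E\|F_{22}\|_F\le h\sqrt{2/k}.
$$

**The first term of $\zeta$.** Put $X=\Lambda^{-1/2}F_{11}\Lambda^{-1/2}$. For a unit vector $x$ and $|z|\le k/4$, inequality (6) gives
$$
\mathbb Ee^{z\,x^\top Xx}\le\mathbb Ee^{z(\xi-1)}\le e^{2z^2/k}.
$$
The unit sphere of $\mathbb R^r$ has a $1/4$-net with at most $9^r$ points, and $\|X\|\le2\max|x^\top Xx|$ over this net. With $z=\sqrt{rk}/4$,
$$
\mathbb E\|X\|\le2\Big(\frac{\log(2\cdot9^r)}z+\frac{2z}k\Big)\le25\sqrt{r/k}.
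$$

Thus $\mathbb E\zeta\le31\sqrt{r/k}$, which proves the second claim. The last claim follows because a neutral prior has $\mathbb E\mathcal H_A=\mathbb E\mathcal H_B$. ∎

## Appendix D. Proof of Theorem 3

We use two standard facts.

- **Concentration** [15, Theorem 5.17]. On either connected component of the orthogonal group, with $d\ge3$, a function that is $L$-Lipschitz in Frobenius norm satisfies $\Pr(|f-\mathbb Ef|\ge y)\le2e^{-cdy^2/L^2}$.
- **Sign patterns** [16, Theorem 6.2.1]. A family of $n$ real polynomials of degree at most $D$ in $p\ge2$ variables has at most $(50Dn)^p$ sign patterns, with zero counted as a sign.

**Part (a).** Let $o\in\mathbb R^{d^2}$ list the rows of $O$. Solving the least-squares problem in $A$ gives
$$
\min_A\frac1N\sum_i\|(C_iOJ_i-B_iA)\Sigma_i^{1/2}\|_F^2=o^\top S_{\mathbf B}\,o .\tag{8}
$$
This identity holds with any matrix in place of $O$, so $0\preceq S_{\mathbf B}\preceq S_0$. On each component of the group, $\mathbb E\,oo^\top=I/d$. Hence $\mathbb E\mathcal E_A\le\mathcal F$, and it remains to bound $\mathbb E(\mathcal F-\mathcal E_A)_+$. Flatness gives $\|S_0\|\le d\,\mathcal E_0/k$.

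*Reduction.* Projecting the columns of $B_i$ onto the range of $C_i$ cannot increase (8). We may thus restrict $\mathbf B$ to a space of dimension $p=r\sum_i\operatorname{rank}C_i\le Nrs$.

If $\sum_i\operatorname{rank}C_i\le r$, each client can use its own rows of $A$, and $\mathcal E_A=\mathcal F=0$. Otherwise $p\ge2$, and the tuples with $\sum_iB_i^\top B_i\succ0$ are dense. By (8), both $o^\top S_{\mathbf B}o$ and $\operatorname{tr}S_{\mathbf B}$ are upper semicontinuous in $\mathbf B$. Their infima may therefore be taken over this dense set, on which $K_{\mathbf B}\succ0$.

*A net independent of conditioning.* Each entry of $\det(K_{\mathbf B})S_{\mathbf B}$ is a polynomial in $\mathbf B$ of degree at most $2rd$, as is $\det K_{\mathbf B}$. Compare each of the $d^4$ entries of $S_{\mathbf B}/\|S_0\|$ with every multiple of $d^{-4}$ in $[-1,1]$. The outcomes are the signs of at most $3d^8$ polynomials, so there are at most $d^{cp}$ patterns.

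Choose one representative $\mathbf B'$ for each pattern. If $\mathbf B$ has the same pattern, the entries of $S_{\mathbf B}-S_{\mathbf B'}$ are at most $d^{-4}\|S_0\|$ in absolute value. Since $\|o\|^2=d$,
$$
|o^\top(S_{\mathbf B}-S_{\mathbf B'})o|\le d\cdot d^2\cdot d^{-4}\|S_0\|\le\mathcal E_0/k .
$$

*Concentration on the net.* For each representative, put $f=(o^\top S_{\mathbf B'}o)^{1/2}$ and $\nu^2=\operatorname{tr}(S_{\mathbf B'})/d$. Then $\mathcal F\le\nu^2\le\mathcal E_0$, and $f$ is $\|S_0\|^{1/2}$-Lipschitz. On each component $\mathbb Ef^2=\nu^2$, so $\mathbb Ef$ differs from $\nu$ by at most the standard deviation of $f$. Thus $f-\nu$ has sub-Gaussian tails at scale $c\sqrt{\mathcal E_0/k}$. Using $\nu^2-f^2\le2\nu|\nu-f|$ and a union bound, we get
$$
\mathbb E(\mathcal F-\mathcal E_A)_+\le\frac{\mathcal E_0}k+2\sqrt{\mathcal E_0}\;\mathbb E\max_{\mathbf B'}|f-\nu|\le c\,\mathcal E_0\sqrt{\frac{p\log d}k}.
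$$

**Part (b).** Summing (8) over the standard basis of $\mathbb R^{d^2}$ gives
$$
\operatorname{tr}S_{\mathbf B}=\min_{X\in\mathbb R^{rd\times d^2}}\frac1N\sum_i\operatorname{tr}\big[(I\otimes\Sigma_i)E_iE_i^\top\big],\qquad E_i=C_i\otimes I-(B_i\otimes I)X .
$$
Let $X'$ be optimal for the covariances $\Phi(\Sigma_i)$, with errors $E_i'$. Take $X=\sum_a(I\otimes Z_a^\top)X'(I\otimes Z_a)$. Let $\mathcal V$ be the isometry obtained by stacking the matrices $I\otimes Z_a$. Then $E_i=\mathcal V^\top(\bigoplus_aE_i')\mathcal V$. Since $\mathcal V\mathcal V^\top\preceq I$,
$$
E_iE_i^\top\preceq\sum_a(I\otimes Z_a^\top)E_i'E_i'^\top(I\otimes Z_a).
$$
Taking traces against $I\otimes\Sigma_i$ gives
$$
\operatorname{tr}\big[(I\otimes\Sigma_i)E_iE_i^\top\big]\le\operatorname{tr}\big[(I\otimes\Phi(\Sigma_i))E_i'E_i'^\top\big].
$$
Summing over $i$ and taking the infimum over $\mathbf B$ proves the first inequality.

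If $\Sigma_i=\sigma_iI$, then $\frac1d\operatorname{tr}S_{\mathbf B}=\min_A\frac1N\sum_i\sigma_i\|C_i-B_iA\|_F^2$, so $\mathcal F=\mathcal H_A$. For every $\Sigma_0\succ0$, the map $X\mapsto\operatorname{tr}(X)\Sigma_0/\operatorname{tr}\Sigma_0$ is a channel. The choice $\Sigma_0=I$ proves the second inequality. These channels also map proportional covariances to isotropic ones and back, which proves the equality case. ∎

## Appendix E. Proofs for the Solvable Instances

**Theorem 4(a).** Take $B_i=U_i$. Then $K_{\mathbf B}=I_r\otimes\bar\Sigma$ and $Y_{\mathbf B}=\frac1N\sum_iV_i^\top\otimes\Sigma_i$. Since $\frac1{Nd}\sum_i\operatorname{tr}(\Sigma_i\bar\Sigma^{-1}\Sigma_i)=1+\mathcal D$,
$$
\frac1d\operatorname{tr}S_{\mathbf B}=r-r\Big(\alpha+\frac{(1-\alpha)(1+\mathcal D)}N\Big)=\Big(1-\frac{\mathcal D}{N-1}\Big)\mathcal H_A .
$$
Theorem 3(a) gives the first inequality.

For the second, note that $\operatorname{tr}((P_i-P_g)\Sigma_i)\ge0$ and $\operatorname{tr}(P_i\bar\Sigma)\le\operatorname{tr}(P_g\bar\Sigma)=d\omega_g$. By the Cauchy–Schwarz inequality,
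$$
\begin{aligned}
\omega\,\delta(q)&\le\frac1{Nd}\sum_i\operatorname{tr}\big((P_i-P_g)\Sigma_i\big)\le\frac1{Nd}\sum_i\operatorname{tr}\big(P_i(\Sigma_i-\bar\Sigma)\big)\\
&\le\frac1{Nd}\sum_i\|\bar\Sigma^{1/2}P_i\|_F\,\|\bar\Sigma^{-1/2}(\Sigma_i-\bar\Sigma)\|_F\le\sqrt{\omega_g\mathcal D}.\qquad∎
\end{aligned}
$$

**Proposition 1.** The shared factor $B=[B_1\ \cdots\ B_N]$ reproduces any Share-A solution. This proves the first claim.

For the second, take the neutral prior of Section 5.1 with $\alpha=\beta=0$ and $d=2Nr$. Let $\Pi_1,\dots,\Pi_N$ be mutually orthogonal projections of rank $2r$. For $0<\theta<1$, put $\Sigma_i=(1-\theta)N\Pi_i+\theta I$. Then $\bar\Sigma=I$ and $\mathcal D=(1-\theta)^2(N-1)$, so $\mathbb E\mathcal E_A(r)\le2\theta r$.

The clients' output spaces are orthogonal, so (1) gives
$$
\mathcal E_B(Nr-1)\ge(1-\theta)\min_i\lambda_{\min}(V_i^\top O\Pi_iO^\top V_i).
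$$
This minimum is almost surely positive and does not depend on $\theta$. Finally, $\delta(r)=1-1/((1-\theta)N+\theta)$. Take $\theta$ small. ∎

**Theorem 4(b).** We prove a formula for general $J_i$, with no assumption on the traces:
$$
\mathcal F=\frac r{2d}\min_{0\le t\le1}\Big\{t\operatorname{tr}(J_1H_tJ_1^\top)+(1-t)\operatorname{tr}(J_2H_tJ_2^\top)-2\alpha\sqrt{t(1-t)}\,\big|\operatorname{tr}(J_1H_tJ_2^\top)\big|\Big\}.\tag{9}
$$
As in Appendix D, take $B_i=U_iB_i'$, where the $2r\times r$ stack of $B_1',B_2'$ has rank $r$. Let the rows of $[D_1\ \ {-D_2}]$ be an orthonormal basis of its left kernel. After rotating these rows,
$$
D_1D_1^\top=\operatorname{diag}(t_j),\qquad D_2D_2^\top=\operatorname{diag}(1-t_j).
$$
As $A$ varies, the residuals $R_i=V_i^\top OJ_i-B_i'A$ range over all solutions of
$$
D_1R_1-D_2R_2=D_1V_1^\top OJ_1-D_2V_2^\top OJ_2 .
$$
Let $w_j^\top$ be the $j$th row of the right side. The least-norm formula gives
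$$
\min_A\sum_{i=1}^2\|R_i\Sigma_i^{1/2}\|_F^2=\sum_{j=1}^rw_j^\top H_{t_j}w_j .
$$
Here $w_j^\top=x_j^\top OJ_1-y_j^\top OJ_2$, with
$$
\|x_j\|^2=t_j,\qquad\|y_j\|^2=1-t_j,\qquad|x_j^\top y_j|\le\alpha\sqrt{t_j(1-t_j)} .
$$
Taking expectations with $\mathbb E[OSO^\top]=\operatorname{tr}(S)I/d$ proves "$\ge$" in (9). Equality holds for $D_1=\sqrt t\,I$ and $D_2=\pm\sqrt{1-t}\,I$, with the optimal $t$ and sign. The case $J_i=I$ is the theorem. ∎

**Theorem 5.** Put $w=(1+2\gamma)u$. The matrices $J_i\Sigma_iJ_i^\top=\Sigma_i^{1+2\gamma}$ are $(d/2)$-flat and have trace $d\cosh w$. Applying Theorem 2 to them gives the limit of $\mathcal E_B$.

By Theorem 3(a), it remains to evaluate (9). Substitute $t=e^x/(2\cosh x)$. The expression in braces, divided by $d$, becomes
$$
\frac12\sum_\pm\frac{\cosh(x\pm2\gamma u)-\alpha}{\cosh(x\mp u)}
=\cosh w-\cosh u\;\frac{\sinh w\sinh u+\alpha y}{y^2+\sinh^2u},\qquad y=\cosh x\ge1 .
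$$
The derivative of the last fraction in $y$ has the sign of
$$
\alpha\sinh^2u-\alpha y^2-2y\sinh w\sinh u ,
$$
which is negative because $w\ge u$. The minimum is therefore at $x=0$, and this gives the limit of $\mathcal E_A$.

Let $a=\sinh^2((1+\gamma)u)$ and $b=\sinh^2(\gamma u)$. Then $\cosh(2\gamma u)=1+2b$ and $\cosh w\cosh u=1+a+b$. For $\alpha=\beta$, Share-A has the smaller limit exactly when $(1+\alpha)b<(1-\alpha)a$, which is (5).

For $\gamma>0$, the logarithmic derivative in $u$ of the left side of (5) is $\gamma\coth(\gamma u)-(1+\gamma)\coth((1+\gamma)u)$. It is negative because $z\coth z$ is increasing on $(0,\infty)$. ∎
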